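# A Logarithmic Sampling Law for Corrupted Data Recovery via Transformed Tensor Low-Rank Representation

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Transformed tensor low-rank representation (TTLRR) uses a dictionary to recover a tensor whose entries are partly missing and partly corrupted. Its existing guarantee does not say how many entries must be observed. We study a tensor with $N=n_1n_2n_3$ entries that is represented by a fixed dictionary. Each entry is observed with probability $\rho$, and each observation is corrupted arbitrarily with probability $\gamma\le\gamma_0<1/2$. For the Fourier and cosine transforms and $\gamma n_2\ge N^\epsilon$, we prove that a suitably tuned TTLRR is exact with high probability once $\rho$ exceeds a constant multiple of
$$(a+\alpha b)\log N+\alpha\log\left(1+\gamma Jn_2/\alpha\right).$$
Here $a$, $b$, and $\alpha$ measure the leverage of the column spaces, the row spaces, and the dictionary, and $J$ is the joint coherence. A version with an explicit transform factor holds for every unitary transform. For the Fourier transform, dictionary rank at least $N^\epsilon$, and $\rho\le1/2$, we construct clustered data on which TTLRR fails, for every regularization parameter, below a constant multiple of the same expression.

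***Index Terms*—** Dictionary, joint incoherence, recoverability guarantee, sample complexity, transformed tensor low-rank representation (TTLRR).

## I. Introduction

Low-rank models are a standard tool for restoring and grouping high-dimensional data. In practice, some entries of the data are lost and others carry gross errors. A recovery theory should therefore say how the number of required observations depends on the structure of the data and on the amount of corruption.

For matrices, Candès et al. [2] separated low-rank data from sparse errors by convex optimization. Liu et al. [3] expressed the data in a dictionary to reveal their clusters. For tensors, Zhou et al. [4] developed the corresponding representation under the Fourier transform. Yang et al. [1] allowed missing entries and general unitary transforms through the TTLRR model
$$\min_{\mathcal Z,\mathcal E}\ \|\mathcal Z\|_{\rm TTNN}+\lambda\|\mathcal E\|_1\quad\text{s.t.}\quad P_\Omega(\mathcal X)=P_\Omega(\mathcal A\diamond_\Phi\mathcal Z+\mathcal E),\tag{1}$$
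where $\mathcal X$ is the data, $\mathcal A$ is the dictionary, and $\Omega$ is the observed set.

The main theorem of [1] asserts exact recovery under an incoherence-weighted rank bound, a small constant corruption rate, and equal ranks of the dictionary slices. Its rank bound involves neither the sampling rate nor a joint coherence parameter. It thus leaves open how sampling, corruption, and the dictionary trade against each other.

In this work, we determine this tradeoff up to constants in the worst case, in the range stated in the abstract. As an example, take $n\times n$ data of rank $r$ and an orthonormalized dictionary of rank $d$, both of bounded coherence, with $\min\{d,\gamma n\}\ge n^\epsilon$. The worst-case number of observations is then of order
$$nr\log n+nd\log(1+\gamma r^2/d),\tag{2}$$
provided that this is at most a small fraction of $n^2$. The cost of corruption grows like $\gamma nr^2$ until it reaches $nd$, and only logarithmically afterward.

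Our contributions are the following.

1) *Recoverability Guarantee:* We give a sufficient sampling rate for every unitary transform and every fixed dictionary that represents the data. The slice ranks may differ, $\gamma$ may be any number up to a fixed $\gamma_0<1/2$, and the corrupted values may be adversarial.

2) *Cancellation Within the Dictionary:* We show that clean samples cancel the corruption inside the range of the dictionary. Up to a lower-order term, the remainder is exponentially small in $\rho/\alpha$. This produces the second logarithm in (2).

3) *Matching Lower Bound:* On explicit clustered data, both terms are necessary for (1) when $\rho\le1/2$, however $\lambda$ is chosen.

Section II fixes the notation, and Section III reviews earlier guarantees. Section IV states the results, and Section V concludes. The proofs are in the Supplementary Material that follows.

## II. Notations and Preliminaries

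For a tensor $\mathcal X\in\mathbb C^{n_1\times n_2\times n_3}$, the norms $\|\cdot\|_1$, $\|\cdot\|_F$, and $\|\cdot\|_\infty$ are entrywise. We put
$$N=n_1n_2n_3,\qquad \ell=\log(3N),\qquad n=\max\{n_2,\ell\}.$$

### A. Transformed Tensor Nuclear Norm

Let $\Phi\in\mathbb C^{n_3\times n_3}$ be unitary. The $k$th transformed slice of $\mathcal X$ is $X_k=\sum_s\Phi_{ks}\mathcal X(:,:,s)$.

*Definition 1 ($\Phi$-Product [5]):* The tensor $\mathcal A\diamond_\Phi\mathcal Z$ has transformed slices $A_kZ_k$.

*Definition 2 (TTNN and Spectral Norm [5]):* We set $\|\mathcal X\|_{\rm TTNN}=\sum_k\|X_k\|_*$. Its dual norm is $\|\mathcal X\|=\max_k\|X_k\|$.

*Definition 3 (Flatness):* We set $\theta=\max_{k,s}|\Phi_{ks}|^2$ and $\varphi=n_3\theta\in[1,n_3]$. The unitary discrete Fourier transform (DFT) has $\varphi=1$, and the discrete cosine transform has $\varphi\le2$.

## III. Related Works

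### A. Matrix-Based Guarantees

Consider an $n\times n$ matrix of rank $r$ and coherence $\mu$. With missing and corrupted entries, Chen et al. [6] and Li [7] proved exact recovery from order $\mu nr\log^6n$ and $\mu nr\log^2n$ observations, respectively. In both results, $\mu$ also bounds the joint coherence. Chen [8] showed that completion does not need joint incoherence, and gave planted-clique evidence that decomposition does. Recently, Hariri [9] and Yan et al. [10] reached the optimal order $\mu nr\log n$ for completion without corruption or a dictionary.

With a dictionary, Liu and Li [11] treated fully observed data, under a condition that reads $\alpha\log n\le c$ for square matrices in our notation. They treated missing entries in [12]. These guarantees charge for the full rank of the dictionary.

### B. Tensor-Based Guarantees

Song et al. [5] studied robust completion under unitary transforms, with joint incoherence and a squared logarithm. In [13], they stated a multi-rank bound for completion without corruption. Dictionaries were analyzed in [4] and [1]. We know of no earlier matching upper and lower bounds for (1) with a dictionary.

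Our proofs use several existing ideas. Lemma 3 adapts the certificate of Yan et al. [10], including their pairing of batch sizes with moment orders. Lemma 1 uses Tropp's comparison argument [14]. The partition estimate in Lemma 4 is the operator form of [9, Lemma A.1]. The first case of our lower bound is the missed-cell argument of Candès and Tao [15]. The main new step is the cancellation in Lemma 4, whose spectral cutoff is analogous to the trimming of [16].

## IV. TTLRR for Incomplete Data With Sparse Noise

### A. Model Formulation

We make two assumptions throughout.

1) *Dictionary:* The clean tensor $\mathcal L\ne0$, the dictionary $\mathcal A\in\mathbb C^{n_1\times n_2\times n_3}$, and $\Phi$ are fixed before sampling. They satisfy $\operatorname{range}L_k\subseteq\operatorname{range}A_k$ for all $k$. We normalize $\|\mathcal A\|\le1$, which amounts to rescaling $\lambda$.

2) *Observations:* Each entry is independently observed with probability $\rho$, and each observed entry is independently corrupted with probability $\gamma$. We see $P_\Omega(\mathcal X)=P_\Omega(\mathcal L)+\mathcal E_*$, where $\mathcal E_*$ is supported on the corrupted entries.

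The target $\mathcal Z_*$ has transformed slices $A_k^\dagger L_k$, so that $\mathcal A\diamond_\Phi\mathcal Z_*=\mathcal L$. We optimize (1) over complex tensors. A unique minimizer that is real is also the unique real minimizer.

### B. Theoretical Analysis

Let $\Pi_k$, $P_{U_k}$, and $P_{V_k}$ be the orthogonal projectors onto the ranges of $A_k$, $L_k$, and $L_k^H$. Put $d=\max_k\operatorname{rank}A_k\le n_2$. Let $O_k$ be obtained from $A_k^\dagger L_k$ by setting its nonzero singular values to one, and define $\mathcal G$ by $G_k=(A_k^\dagger)^HO_k$. The incoherence parameters are
$$a_k=\max_i\max\{(P_{U_k})_{ii},\|e_i^TG_k\|^2\},\qquad b_k=\max_j\max\{(P_{V_k})_{jj},\|G_ke_j\|^2\},$$
$$a=\frac1{n_3}\sum_ka_k,\qquad b=\frac1{n_3}\sum_kb_k,\qquad\alpha=\max_{k,i}(\Pi_k)_{ii},\qquad\nu=\varphi(a+\alpha b).$$

One can always orthonormalize the dictionary by setting its nonzero singular values to one. Then $G_k=U_kV_k^H$ for the skinny SVD of $L_k$, and $a_k,b_k$ are the usual largest leverage scores.

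Since $G_k=G_kP_{V_k}$, its entries have modulus at most $\sqrt{a_kb_k}$. Hence $\|\mathcal G\|_\infty^2\le\varphi n_3ab$. We fix any $J$ with
$$\|\mathcal G\|_\infty^2\le J\le\varphi n_3ab,\qquad\text{and put}\qquad\Lambda=\varphi\gamma Jn/\alpha.$$
The choice $J=\varphi n_3ab$ is always allowed, so no separate joint incoherence assumption is required.

*Theorem 1 (Main Result):* Fix $\gamma_0<1/2$. There are constants $C_0,C_1$, depending only on $\gamma_0$, with the following property. Let $0\le\gamma\le\gamma_0$ and $\lambda=C_1\sqrt J/\rho$, and suppose that
$$\rho\ge C_0\Big[\nu\ell+\min\big\{\gamma Jn,\ \ \alpha\ell,\ \ \alpha\log(2+\Lambda)+\varphi J\ell^5\big\}\Big].\tag{3}$$
Then, with probability at least $1-(3N)^{-9}$, the pair $(\mathcal Z_*,\mathcal E_*)$ is the unique solution of (1), simultaneously for all values of the corruption.

In particular, if $\gamma n_2\ge N^\epsilon$ for a fixed $\epsilon>0$, or if $\Lambda\le1$, it suffices that
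$$\rho\ge C(\gamma_0,\epsilon)\big[\nu\ell+\alpha\log(1+\Lambda)\big].\tag{4}$$

The theorem also covers the model of [1], in which $\Omega$ is uniform of cardinality $\rho N$. Conditioning on that cardinality multiplies the failure probability by at most $N+1$, which leaves it below $N^{-8}$.

To compare with [1], take the DFT, $n_1=n_2$, an orthonormalized dictionary, and slices with identical leverage scores. The rank condition printed in [1] then reads $n_3\max\{a,\alpha b\}\log(n_1n_3)\le c$. The first term of (3) removes the factor $n_3$ and supplies the dependence on $\rho$. When the slices have different leverage scores, our slicewise maxima can exceed the averages used in [1].

For an $n\times n$ matrix without a dictionary, write $\|UV^H\|_\infty^2=\mu_Jr/n^2$. Then (3) asks for order
$$\mu nr\log n+\gamma\mu_Jnr$$
observations. Compared with [7], this removes one logarithm from the standard coherence and both logarithms from the joint coherence. At $\gamma=0$, it recovers the order in [9], [10].

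We now describe data on which (4) cannot be improved.

*Definition 4 (Block Instance):* Let $r\mid d\mid n_1$, $2\le d\le n_2$, and $rn_0\le n_2$.

- Split the rows into $d$ equal groups. The columns of $A_0$ are their normalized indicators, padded with zero columns.
- Merge the groups into $r$ equal supergroups, with normalized indicators $u_1,\dots,u_r$.
- Let $v_1,\dots,v_r$ be normalized indicators of disjoint column sets of size $n_0$.
- Choose a tube $y$ that has constant modulus on its support and satisfies $|(\Phi y)_k|=1$ for all $k$.

Set $A_k=A_0$ for all $k$, and $\mathcal L(:,:,s)=y_s\sum_tu_tv_t^T$.

For this instance, $\mathcal G=\mathcal L$, $\alpha=d/n_1$, $a=r/n_1$, and $b=1/n_0$. We take $J=\|\mathcal G\|_\infty^2=ab\|y\|_\infty^2$. Under the DFT, the tube $y=\sqrt{n_3}e_1$ is admissible and gives $J=n_3ab$.

*Theorem 2 (Necessary Sampling Rate):* Consider a block instance with $0<\rho\le1/2$ and
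$$\rho\le10^{-4}\big[(a+\alpha b)\log d+\alpha\log(1+\gamma Jn_2/\alpha)\big].\tag{5}$$
With probability at least $3/4$, the pair $(\mathcal Z_*,\mathcal E_*)$ fails to solve (1) for every $\lambda>0$ and every choice of nonzero corruption values.

For the DFT and $\min\{d,\gamma n_2\}\ge N^\epsilon$, the right-hand sides of (4) and (5) agree up to a constant depending on $\gamma_0$ and $\epsilon$. The case $n_3=1$, $n_1=n_2=rn_0$ gives (2).

*Remark:* Take $n_3=1$, $n_1=n_2=d=rn_0=n$, $r=n^{2/3}$, $\rho=1/2$, and a fixed $\gamma>0$. All incoherence parameters defined in the main text of [1] equal one, and its rank condition holds for large $n$. Yet (5) also holds for large $n$. Thus [1, Theorem 1], read with only those parameters, omits a necessary term.

## V. Conclusion

We have bounded the sampling rate of TTLRR from above and below. For the DFT, the bounds match in the worst case when $\min\{d,\gamma n_2\}\ge N^\epsilon$, $\gamma\le\gamma_0<1/2$, and $\rho\le1/2$. The lower bound concerns program (1), not all estimators. We do not claim sharpness for large $\varphi$ or for ill-conditioned dictionaries. Dictionaries and transforms learned from the same observations remain outside the analysis.

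## Supplementary Material

### A. Conventions and Tools

We regard tensors as vectors indexed by $\omega=(i,j,s)$ and write them with plain letters. The operator $D_w$ multiplies entrywise by $w$. Put
$$p=(1-2\gamma)\rho/4,\qquad q=2\rho\gamma/(1-p)^2.$$
Then $c\rho\le p\le1/4$ and $2\rho\gamma\le q\le\min\{1,4\rho\gamma\}$.

In Parts A–E, we assume $\rho\ge C_0\nu\ell$ with $C_0$ large. The constants $c,C$ depend only on $\gamma_0$, and not on $C_0,C_1$. "With high probability" (w.h.p.) means with probability at least $1-e^{-40\ell}$. Each estimate holds with any fixed exponent in place of $40$ after enlarging the constants, so union bounds over $O(N)$ events are allowed.

We use the following known facts. Every matrix below has at most $3N$ rows and columns in total.

**(F1)** (Stahl [17]; see [14].) For Hermitian $H,B$, there is a positive measure $\mu$ on $[-\|B\|,\|B\|]$ such that $\operatorname{tr}e^{H+tB}=\int e^{tx}d\mu(x)$ for all real $t$.

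**(F2)** ([18], [19].) Let $g_\omega$ be independent standard Gaussians. Put $\sigma^2=\max\{\|\sum B_\omega B_\omega^H\|,\|\sum B_\omega^HB_\omega\|\}$ and $v=\sup_{\|x\|_2\le1}\|\sum x_\omega B_\omega\|_F$. Then
$$\mathbb E\Big\|\sum g_\omega B_\omega\Big\|\le C\min\{\sigma\sqrt\ell,\ \sigma+v\ell^{3/2}\}.$$

**(F3)** (Maurey–Pisier [20].) For a Lipschitz vector-valued map $F$, a convex function $\Psi$, and independent standard Gaussian vectors $g,g'$,
$$\mathbb E\Psi(F(g)-\mathbb EF(g))\le\mathbb E\Psi(\tfrac\pi2F'(g)g').$$
In particular, $\|F-\mathbb EF\|_{L^u}\le C\sqrt u\,\big\||\nabla F|\big\|_{L^u}$ for scalar $F$ and $u\ge2$.

**(F4)** (Rosenthal–Pinelis [21].) For independent centered Hilbert-space vectors $X_\omega$ and $u\ge2$,
$$\Big\|\sum X_\omega\Big\|_{L^u}\le C\Big(u\sum\mathbb E\|X_\omega\|^2\Big)^{1/2}+Cu\Big(\sum\mathbb E\|X_\omega\|^u\Big)^{1/u}.$$
Let $\delta_\omega$ be independent Poisson variables of mean $\beta$. Splitting each into many independent parts and passing to the limit gives
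$$\Big\|\sum(\delta_\omega-\beta)x_\omega\Big\|_{L^u}\le C\Big(u\beta\sum\|x_\omega\|^2\Big)^{1/2}+Cu\Big(\beta\sum\|x_\omega\|^u\Big)^{1/u}.\tag{6}$$

**(F5)** ([22, Theorem A.1], [18].) For independent positive semidefinite matrices $S_j$ and $u\ge1$,
$$\Big\|\,\big\|\textstyle\sum S_j\big\|\,\Big\|_{L^u}\le2\big\|\textstyle\sum\mathbb ES_j\big\|+C(u+\ell)\big\|\max_j\|S_j\|\big\|_{L^u}.$$
If the dimension is at most $N$, $\sum\mathbb ES_j=pI$, and $\|S_j\|\le t$, then $\sum S_j\succeq pI/2$ with probability at least $1-Ne^{-p/(8t)}$.

**(F6)** (Contraction [23, Theorem 4.12].) Let $F$ be convex and increasing, let $\phi_\omega$ be real contractions vanishing at zero, and let $\varepsilon_\omega$ be independent signs. Over any bounded set of real vectors $t$,
$$\mathbb EF\Big(\tfrac12\sup_t\Big|\sum\varepsilon_\omega\phi_\omega(t_\omega)\Big|\Big)\le\mathbb EF\Big(\sup_t\Big|\sum\varepsilon_\omega t_\omega\Big|\Big).$$

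*Lemma 1:* Let $\xi_\omega$ be independent, with $\mathbb Ee^{x\xi_\omega}\le e^{\beta x^2}$ for $|x|\le1$. Suppose that $\|B_\omega\|\le B$ and $\|\sum x_\omega B_\omega\|\le\sigma_*\|x\|_2$. For $y\ge\ell$, with probability at least $1-e^{-y}$,
$$\Big\|\sum\xi_\omega B_\omega\Big\|\le C\Big(\sqrt\beta\,\mathbb E\Big\|\sum g_\omega B_\omega\Big\|+\sigma_*\sqrt{\beta y}+By\Big).$$

*Proof:* Pass to Hermitian dilations and take $0<t\le1/B$. By (F1), replacing one $\xi_\omega$ by $\sqrt{2\beta}g_\omega$ cannot decrease the expected trace exponential at parameter $t$. After all replacements, Gaussian concentration gives
$$\mathbb Ee^{t\|\sum\xi_\omega B_\omega\|}\le3N\exp\Big(t\sqrt{2\beta}\,\mathbb E\Big\|\sum g_\omega B_\omega\Big\|+\beta t^2\sigma_*^2\Big).$$
Apply Markov's inequality with $t=\min\{1/B,\sqrt{y/\beta}/\sigma_*\}$. ∎

The lemma applies to centered Poisson variables of mean $\beta$. It also applies to symmetric $\{0,\pm1\}$ variables that are nonzero with probability $\beta$. In the notation of (F2), one may take $\sigma_*=\min\{\sigma,v\}$.

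### B. The Tangent Space of a Dictionary

Define orthogonal projectors $\Pi$ and $P\preceq\Pi$ on tensors by
$$(\Pi X)_k=\Pi_kX_k,\qquad(PX)_k=P_{U_k}X_k+(\Pi_k-P_{U_k})X_kP_{V_k}.$$
Let $T=\operatorname{range}P$, which contains $G$. The seminorm
$$\|X\|_\perp=\|(\Pi-P)X\|=\max_k\|(\Pi_k-P_{U_k})X_k(I-P_{V_k})\|$$
vanishes on $T$ and is at most $\|\Pi X\|$. The definitions give $\nu=\theta\sum_k(a_k+\alpha b_k)$ and
$$\Pi_{\omega\omega}\le\alpha,\quad P_{\omega\omega}\le\nu,\quad\theta\alpha J\le\nu^2,\quad\frac1{n_1n_3}\le\theta\alpha\le n_2\nu.\tag{7}$$

For a nonnegative weight $f$, put $\|W\|_f^2=\sum f_\omega|W_\omega|^2$. Let $\mathcal F$ consist of three kinds of weights:

- $\theta$ times the indicator of a horizontal slice;
- $\theta\alpha$ times the indicator of a lateral slice;
- $\theta\alpha/\nu$ times the indicator of one entry.

Thus $|\mathcal F|\le3N$. Put $[W]=\max_{f\in\mathcal F}\|W\|_f$ and $Q_{\omega\omega'}=|P_{\omega\omega'}|^2$. The rows of $Q$ sum to at most $\nu$, and its entries are at most $\nu^2$.

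*Lemma 2:* We have $[G]^2\le\nu$. Moreover, every $f\in\mathcal F$ satisfies:

1) $Qf\le\nu\tilde f$ entrywise for some $\tilde f\in\operatorname{conv}\mathcal F$, and $\|Qf\|_\infty\le\nu\theta\alpha$;

2) $\sum f_\omega P_{\omega\omega}\le2n_2\nu$, and $\|PX\|_f\le\sqrt{\theta\alpha}\|X\|_F$ for all $X$.

*Proof:* The bound on $[G]$ follows from Parseval's identity along the tubes and (7).

For 1), note that $(Qf)_{\omega'}=\|Pe_{\omega'}\|_f^2$, where $\omega'=(i',j',s')$. For the horizontal slice $i$, write $(PX)_k=P_{U_k}X_k(I-P_{V_k})+\Pi_kX_kP_{V_k}$. The two terms have orthogonal rows, so
$$(Qf)_{\omega'}\le\theta c_{i'},\qquad c_{i'}=\theta\sum_k\big(|(P_{U_k})_{ii'}|^2+b_k|(\Pi_k)_{ii'}|^2\big).$$
Here $\sum_{i'}c_{i'}\le\nu$. Also $c_{i'}\le\alpha\nu$, because $P_{U_k}\preceq\Pi_k$.

For the lateral slice $j$, the two terms in the definition of $P$ have orthogonal columns, so
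$$(Qf)_{\omega'}\le\theta\alpha c_{j'},\qquad c_{j'}=\theta\sum_k\big(a_k1_{j=j'}+\alpha|(P_{V_k})_{jj'}|^2\big),$$
and $\sum_{j'}c_{j'}\le\nu$. For entry weights, use the two stated bounds on $Q$.

For 2), sum the inequality $P_{\omega\omega}\le\sum_k|\Phi_{ks}|^2((P_{U_k})_{ii}+b_k(\Pi_k)_{ii})$. A horizontal weight gives at most $n_2\nu$. A lateral weight gives at most $\theta\alpha\sum_k(\operatorname{rank}L_k+db_k)\le2n_2\nu$, since $\operatorname{rank}L_k\le n_2b_k$. An entry weight gives at most $\theta\alpha\le n_2\nu$. The last claim follows from $\|e_i^T\Pi_k\|^2\le\alpha$ and $P_{\omega\omega}\le\nu$. ∎

### C. Moving a Tangent Tensor Onto the Sample

Let $\Gamma$ contain each index independently with probability $p$. By (F5), w.h.p.
$$PP_\Gamma P\succeq(p/2)P.\tag{8}$$
On this event, every $W\in T$ equals $PY$ for the least-squares tensor $Y=P_\Gamma(PP_\Gamma P)^\dagger W$. It satisfies $\|Y\|_F\le\sqrt{2/p}\|W\|_F$.

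*Lemma 3:* Fix $W\in T$. W.h.p. there is a tensor $Y$ supported on $\Gamma$ such that $PY=W$ and
$$\|Y\|_\infty\le C\|W\|_\infty/p,\qquad\|Y\|_\perp\le C\sqrt{\ell/p}\,[W].\tag{9}$$
If $p\ge\alpha$, it also satisfies
$$\|Y\|_\perp\le Cp^{-1/2}\big([W]+\ell^{3/2}\|W\|_\infty\big).\tag{10}$$

*Proof:* *Step 1 (construction).* Put $t_0=\lceil50\ell\rceil$ and $p'=-\log(1-p)$. Take $t_0!$ independent arrays of independent Poisson variables of mean $p'/t_0!$. Realize $\Gamma$ as the union of their supports. An array $\delta$ of mean $\beta$ defines the operator $R=I-D_\delta/\beta$. Set $X^0=W$ and
$$X^t=\mathbb E[R_tP\cdots R_1PW\mid\Gamma],\qquad Y^0=\sum_{t=1}^{t_0}(PX^{t-1}-X^t).$$
Then $PY^0=W-PX^{t_0}$ and $\|Y^0\|_\perp\le\sum_{t\ge1}\|X^t\|_\perp$.

Fix $1\le t\le t_0$. Given $\Gamma$, the arrays are exchangeable, and the product is multilinear in the $R$'s. We may therefore replace $R_1,\dots,R_t$ by averages over $t$ disjoint equal groups without changing $X^t$ or $X^{t-1}$. The new operators come from independent Poisson arrays of mean $\beta=p'/t$. With these operators, put $W^0=W$ and $W^\tau=PR_\tau W^{\tau-1}$. Then
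$$X^t=\mathbb E[R_tW^{t-1}\mid\Gamma],\qquad(PX^{t-1}-X^t)_\omega=\frac{1_{\omega\in\Gamma}}p\,\mathbb E\big[W^{t-1}_\omega\,\big|\,\Gamma\setminus\{\omega\}\big].\tag{11}$$
To check the second identity, let $\delta$ be the last array and $F$ any function of $\Gamma$. The Poisson shift formula gives
$$\mathbb E[\beta^{-1}\delta_\omega W^{t-1}_\omega F(\Gamma)]=\mathbb E[W^{t-1}_\omega F(\Gamma\cup\{\omega\})].$$
The right-hand side of (11) has the same expectation against $F(\Gamma)$. In particular, $Y^0$ is supported on $\Gamma$.

*Step 2 (moments).* Put $u=2t_0/t\ge2$ and $\varepsilon^2=2t_0\nu/p$, which is small. Then $u\nu/\beta\le\varepsilon^2$ and $u(\nu/\beta)^{1-1/u}\le2\varepsilon$.

Let $z^\tau_\omega=\mathbb E|W^\tau_\omega|^u$. Apply (6) to one entry of $W^{\tau+1}$, conditionally on $W^\tau$. Use Jensen's inequality for the first term and $Q_{\omega\omega'}\le\nu^2$ for the second. This gives
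$$z^{\tau+1}\le(C\varepsilon)^u\nu^{-1}Qz^\tau.$$
By Lemma 2,
$$\|z^\tau\|_\infty\le(C\varepsilon)^{\tau u}\|W\|_\infty^u,\qquad\max_{f\in\mathcal F}\langle f,z^\tau\rangle\le(C\varepsilon)^{\tau u}\|W\|_\infty^{u-2}[W]^2.\tag{12}$$

Let $y_\tau=\max_f\big\|\|W^\tau\|_f\big\|_{L^u}$, and apply (6) in the seminorm $\|\cdot\|_f$. By Lemma 2 and Minkowski's inequality, the first term contributes at most $C\varepsilon y_\tau$. For the second term, Lemma 2, (12), and $\theta\alpha\|W\|_\infty^2\le\nu[W]^2$ give
$$\sum_\omega(Qf)_\omega^{u/2}z^\tau_\omega\le\nu^{u-1}(C\varepsilon)^{\tau u}[W]^u.$$
Hence $y_{\tau+1}\le C\varepsilon y_\tau+(C\varepsilon)^{\tau+1}[W]$. With a larger $C$, this yields $y_\tau\le(C\varepsilon)^\tau[W]$.

A maximum of at most $3N$ variables costs a factor $e^{\ell/u}\le e^t$ in $L^u$. Writing $\Theta_t=e^t(C\varepsilon)^{t-1}$, we obtain
$$\big\|[W^{t-1}]\big\|_{L^u}\le\Theta_t[W],\qquad\big\|\|W^{t-1}\|_\infty\big\|_{L^u}\le\Theta_t\|W\|_\infty.$$
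By (11) and (12), the $L^u$ norm of $\|PX^{t-1}-X^t\|_\infty$ is likewise at most $\Theta_t\|W\|_\infty/p$.

*Step 3 (spectral norm).* Condition on $W'=W^{t-1}$. Let $B_\omega$ be the block-diagonal matrix formed by the transformed slices of $W'_\omega\Pi e_\omega$. Its parameters satisfy
$$\sigma\le[W'],\qquad v\le\|W'\|_\infty,\qquad\|B_\omega\|\le\sqrt{\theta\alpha}\|W'\|_\infty\le\sqrt\nu[W'].$$
Apply Lemma 1 and the two bounds in (F2), using $\beta\ge p/t$ and $u\le C\ell$. The conditional $L^u$ norm of $\|\Pi R_tW'\|$ is at most $Ct\sqrt{\ell/p}\,[W']$. If $p\ge\alpha$, it is also at most $Ctp^{-1/2}([W']+\ell^{3/2}\|W'\|_\infty)$.

By Step 2 and Jensen's inequality, the $L^u$ norm of $\|X^t\|_\perp$ is therefore at most $Ct\Theta_t$ times the corresponding bound in (9) or (10).

*Step 4 (summation).* A variable exceeds $e^t$ times its $L^u$ norm with probability at most $e^{-2t_0}$. For small $\varepsilon$, we have $\sum_tte^t\Theta_t\le C$. Thus $Y^0$ satisfies the norm bounds w.h.p.

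For $t=t_0$, (12) gives $\mathbb E\|PX^{t_0}\|_F^2\le N(C\varepsilon)^{2t_0}\|W\|_\infty^2$. Hence $\|PX^{t_0}\|_F\le\|W\|_\infty/N$ w.h.p. Add to $Y^0$ the least-squares tensor for $PX^{t_0}$. Since $\|W\|_\infty\le\sqrt N[W]$ by (7), this changes only the constants. ∎

### D. Cancellation Within the Dictionary

Let $w$ have independent entries, each uniform on $[0,1]$ with probability $q$ and zero otherwise. Define $w'$ in the same way with $p$, and let $\Gamma'$ be its support. Let the entries of $g$ have independent standard Gaussian real and imaginary parts. We take $w,w',g$ independent, and put $x=D_wg$ and $h=1/120$.

*Lemma 4:* Suppose that $\gamma n\ge1$ and that $m=\rho/\alpha$ exceeds a large constant. There is a tensor $Y'=Y'(w,w',g)$, supported on $\Gamma'$, with $\|Y'\|_\infty\le h$ and, w.h.p.,
$$\|P(x-Y')\|_\infty\le C\sqrt{\rho\nu\ell},\tag{13}$$
$$\|\Pi(x-Y')\|^2\le C\big(qne^{-cm}+\rho\ell^5\big).\tag{14}$$

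*Proof:* *Step 1 (construction).* On the range of $\Pi$, consider $M=\Pi D_w^2\Pi$ and $M'=\Pi D_{w'}^2\Pi$. Their means are $qI/3$ and $pI/3$.

Let $\chi$ equal one on $[0,2\rho]$, vanish on $[3\rho,\infty)$, and be linear in between. Let $\psi(t)=1/\max\{t,p/6\}$, and define
$$K=D_{w'}^2\,\Pi\,\psi(M')\chi(M)\,\Pi D_w.$$
We have $\|\chi(M)\Pi D_w\|^2\le3\rho$ and $\|D_{w'}\Pi\psi(M')\|^2\le6/p$. Also $\chi(M)M\chi(M)\preceq M$, and $M$ is independent of $w'$. Consequently, $K$ and its row norms $v_\omega$ satisfy
$$\|K\|\le C,\qquad v_\omega^2\le C/m,\qquad\mathbb Ev_\omega^2\le12q\alpha/p\le Cq.\tag{15}$$

Let $Y'$ be the entrywise projection of $Kg$ onto the disk of radius $h$. Then
$$\Pi(x-Y')=R_1g+\Pi(Kg-Y'),\qquad R_1=\big(I-M'\psi(M')\chi(M)\big)\Pi D_w.$$
Let $\Gamma''=\{\omega:|(Kg)_\omega|>h\}\subseteq\Gamma'$, and put $R_2=\Pi P_{\Gamma''}$.

*Step 2 (proof of (13)).* Let $\Gamma_0=\operatorname{supp}w\cup\Gamma'$, a Bernoulli set of density at most $3\rho$. Given $w,w'$, the entry $\langle Pe_\omega,x-Y'\rangle$ is an odd function of $g$. Its Lipschitz constant is at most $C\|P_{\Gamma_0}Pe_\omega\|_F$. The scalar Chernoff bound gives, w.h.p.,
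$$\|P_{\Gamma_0}Pe_\omega\|_F^2\le C(\rho\nu+\nu^2\ell)\le C\rho\nu.$$
Gaussian concentration and a union bound prove (13).

*Step 3 (mean covariances).* We show that, with $q'=qe^{-cm}$,
$$\mathbb ER_1R_1^H\preceq Cq'I,\qquad\mathbb ER_2R_2^H\preceq Cq'I.\tag{16}$$

Put $S_\omega=\Pi e_\omega e_\omega^H\Pi$, and let $\kappa_j$ be the cumulants of $w_\omega^2$. The moment–cumulant formula gives
$$\mathbb E(M-\mathbb EM)^k=\sum_{\mathcal P}\Big(\prod_{B\in\mathcal P}\kappa_{|B|}\Big)\sum S_{\omega_1}\cdots S_{\omega_k}.$$
The outer sum runs over partitions of $\{1,\dots,k\}$ without singletons. The inner sum runs over all sequences that are constant on each block.

The inner sum has norm at most $\alpha^{k-|\mathcal P|}$. To see this, give each block an auxiliary space $\mathbb C^N$. Represent its first, interior, and last positions by
$$\sum_\omega S_\omega\otimes e_\omega^T,\qquad\sum_\omega S_\omega\otimes e_\omega e_\omega^T,\qquad\sum_\omega S_\omega\otimes e_\omega,$$
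each acting as the identity on the other auxiliary spaces. The ordered product of these operators is the inner sum. Their norms are at most $\sqrt\alpha$, $\alpha$, and $\sqrt\alpha$, because $\sum S_\omega^2\preceq\alpha I$.

For complex $|z|\le1/4$, we have $|\log\mathbb Ee^{zw_\omega^2}|\le q$. Cauchy's estimate gives $|\kappa_j|\le q4^jj!$. Summing over partitions by the exponential formula, we obtain
$$\big\|\mathbb E\cosh\big(t(M-\mathbb EM)/\alpha\big)-I\big\|\le e^{32qt^2/\alpha}-1\qquad(0\le t\le1/8).\tag{17}$$
The same bound holds for $M'$ with $p$ in place of $q$.

Fix $t=1/400$. For $z>2\rho$ and large $m$,
$$z\le C\alpha e^{-tm/2}\big(\cosh(t(z-q/3)/\alpha)-1\big).$$
The right-hand side of (17) is at most $C(q/\alpha)e^{64t^2m}$. Hence $\mathbb E[M1_{M>2\rho}]\preceq Cq'I$. Similarly,
$$\mathbb E1_{M'<p/6}\preceq2e^{(32t^2-t/6)p/\alpha}I\preceq2e^{-cm}I.$$

Now write $R_1=(I-\chi(M))\Pi D_w+(I-M'\psi(M'))\chi(M)\Pi D_w$. By independence,
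$$\mathbb ER_1R_1^H\preceq2\,\mathbb E[M1_{M>2\rho}]+\tfrac{2q}3\,\mathbb E1_{M'<p/6}.$$
This proves the first half of (16). The second half follows from (15) and
$$\mathbb P\big(|(Kg)_\omega|>h/2\ \big|\ w,w'\big)=e^{-h^2/(8v_\omega^2)}\le Cv_\omega^2e^{-cm}.\tag{18}$$

*Step 4 (reduction to variances).* Take $u=\lceil50\ell\rceil$ and put $\Xi^2=\rho+\|\Pi P_{\Gamma_0}\Pi\|$. Then $\|R_1\|,\|R_2\|\le2\Xi$. By (F5), $\|\Xi\|_{L^{4u}}\le C\sqrt{\rho\ell}$.

Given $w,w'$, the map $g\mapsto Kg-Y'$ is odd. Almost everywhere, its real derivative has norm at most $\|K\|$ and range supported on $\Gamma''$. Apply (F3), and then compare Gaussian covariances. With an independent copy $g'$ of $g$, this gives
$$\big\|\|\Pi(Kg-Y')\|\big\|_{L^u}\le C\big\|\|R_2g'\|\big\|_{L^u}.$$

Let $R$ be $R_1$ or $R_2$. Since $\Pi$ acts on each lateral slice separately, $R$ is block diagonal over the lateral slices, with independent blocks. Let $E_{jk}X=\Pi_kX_ke_j$, a contraction of rank at most $d$, and put $\Sigma_{jk}=E_{jk}RR^HE_{jk}^H$.

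Given $R$, its Gaussian image ($R_1g$ or $R_2g'$) has independent lateral slices. By (F2) and Gaussian concentration, the conditional $L^u$ norm of its spectral norm is at most
$$C\Big(\max_k\Big\|\sum_j\Sigma_{jk}\Big\|^{1/2}+\max_{j,k}\|E_{jk}R\|_F+\ell^{3/2}\Xi\Big).\tag{19}$$
The maxima cost only a factor $N^{1/u}\le e$ in $L^u$. By (F5) and (16), the first term has $L^u$ norm at most $C(\sqrt{q'n_2}+\sqrt\rho\,\ell)$. The third has $L^u$ norm at most $C\sqrt\rho\,\ell^2$.

*Step 5 (the second term of (19)).* Realize $w_\omega=(1-\overline F(z_\omega)/q)_+$, where the $z_\omega$ are standard Gaussians and $\overline F$ is their tail function. This map has Lipschitz constant at most $C\sqrt{\log(e/q)}$. That is at most $C\sqrt\ell$, because $q\ge2\rho\gamma\ge1/(Nn)$. Realize $w'$ in the same way.

Under a unit Euclidean variation of $(w,w')$, the operators $\Pi D_w$ and $D_{w'}^2\Pi$ change at Frobenius rate at most $2\sqrt\alpha$. The operators $M,M'$ change at rate at most $2\sqrt\alpha\,\Xi$. For Hermitian $A,B$ and Lipschitz $f$, we have $\|f(A)-f(B)\|_F\le\operatorname{Lip}(f)\|A-B\|_F$. The product rule and $\alpha\le\rho$ therefore bound the Frobenius rates of $R_1$ and $K$ by $C\Xi^2/\sqrt\rho$ and $C\Xi^3/\rho^{3/2}$, respectively.

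For $R_1$, (F3) and (16) now give
$$\big\|\|E_{jk}R_1\|_F\big\|_{L^u}\le C\big(\sqrt{q'd}+\sqrt\rho\,\ell^2\big).$$

For $R_2$, put $c_\omega=\|E_{jk}e_\omega\|^2$, so that $c_\omega\le\alpha$ and $\sum c_\omega\le d$. Then
$$\|E_{jk}R_2\|_F\le\Big(\sum_\omega c_\omega\min\big\{1,(2|(Kg)_\omega|/h-1)_+\big\}^2\Big)^{1/2}.$$
The right-hand side is $C\sqrt\alpha$-Lipschitz in $g$. By (18), its conditional mean is at most $Ce^{-cm/2}\|D_c^{1/2}K\|_F$. By (15), (F3), and the rate for $K$,
$$\big\|\|D_c^{1/2}K\|_F\big\|_{L^u}\le C\big(\sqrt{qd}+\sqrt\alpha\,\ell^{5/2}\big).$$

Since $d\le n_2\le n$, the $L^u$ norm of (19) is at most $C(\sqrt{q'n}+\sqrt\rho\,\ell^{5/2})$ for both choices of $R$. Markov's inequality proves (14). ∎

### E. Proof of Theorem 1

*Step 1 (the objective).* Let $\eta_\omega$ equal $1$ on clean observations, $-1$ on corrupted observations, and $0$ elsewhere. Let $\Gamma,\Gamma'$ be independent Bernoulli sets of density $p$, and put $\bar\Gamma=\Gamma\cup\Gamma'$. Independently, let $\xi$ have independent symmetric $\{0,\pm1\}$ entries that are nonzero with probability $q$.

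An entry of $1_{\bar\Gamma}+\xi1_{\bar\Gamma^c}$ equals $-1$ with probability $\rho\gamma$. It equals $1$ with probability at most $2p+\rho\gamma\le\rho(1-\gamma)$. We can therefore couple the variables so that
$$\eta\ge1_{\bar\Gamma}+\xi1_{\bar\Gamma^c}.$$

Consider a feasible point with representation $Z_*+\Delta$. Put
$$H=A\diamond_\Phi\Delta,\qquad\Delta^\perp_k=(I-O_kO_k^H)\Delta_k(I-P_{V_k}),$$
$$S(\Delta)=\|\Delta^\perp\|_{\rm TTNN}+\lambda\|P_{\bar\Gamma}H\|_1.$$
The unique best error tensor for this representation is $E_*-P_\Omega H$. We have $A_k^HG_k=O_k$. The nuclear-norm subgradient inequality and the triangle inequality then show that the objective increases by at least
$$S(\Delta)+\operatorname{Re}\langle G,H\rangle+\lambda\sum_{\omega\notin\bar\Gamma}\xi_\omega|H_\omega|.\tag{20}$$
This holds for all corruption values.

Define $\zeta(X)=\lambda\sup_{S(\Delta)\le1}|\langle X,H\rangle|$. Let $Y$ be supported on $\bar\Gamma$ with $PY=PX$. Since $A\diamond_\Phi(\Delta-\Delta^\perp)\in T$,
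$$\langle X,H\rangle=\langle Y,H\rangle+\langle(\Pi-P)(X-Y),A\diamond_\Phi\Delta^\perp\rangle.$$
As $\|A\|\le1$, it follows that
$$\zeta(X)\le\max\{\|Y\|_\infty,\ \lambda\|X-Y\|_\perp\}.\tag{21}$$

Apply (9) to $W=G$. Since $[G]^2\le\nu$, we obtain $\zeta(G)\le\lambda/4$ w.h.p., provided that $C_1$ and $C_0$ are large. We now fix $C_1$. From here on, only $C_0$ is enlarged.

*Step 2 (the corruption).* We show that w.h.p. $\zeta(\xi)\le1/60$ in Cases 1 and 2 below, and $\zeta(x)\le1/60$ in Case 3, where $x$ is the tensor of Part D. The three cases cover (3), because for $\gamma n<1$ the third term of the minimum exceeds the first.

*Case 1: $\rho\ge C_0\gamma Jn$.* For a real standard Gaussian tensor $g$, the real and imaginary parts of each transformed slice have i.i.d. entries of variance at most one. The standard bound for Gaussian matrices and concentration give $\mathbb E\|\Pi g\|\le C(\sqrt d+\sqrt{n_2}+\sqrt\ell)\le C\sqrt n$. By Lemmas 1 and 2, w.h.p.,
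$$\|\Pi\xi\|\le C\big(\sqrt{qn}+\ell\sqrt{\theta\alpha}\big),\qquad\|P\xi\|_\infty\le C\big(\sqrt{q\nu\ell}+\nu\ell\big),$$
$$[P\xi]\le C\big(\sqrt{qn\nu}+\sqrt{q\ell\theta\alpha}+\ell\sqrt{\nu\theta\alpha}\big).$$
Apply (9) to $W=P\xi$, which is independent of $\Gamma$. Using $q\le Cp$ and (7), we obtain $\|Y\|_\infty\le C\sqrt{\nu\ell/\rho}$ and
$$\lambda\|\xi-Y\|_\perp\le C\lambda\big(\sqrt{qn}+\ell\sqrt{\theta\alpha}\big)\le CC_1\big(\sqrt{\gamma Jn/\rho}+\nu\ell/\rho\big).$$
Both bounds are at most $1/60$ for large $C_0$.

*Case 2: $\rho\ge C_0\alpha\ell$.* By (F5), $\Pi P_\Gamma\Pi\succeq(p/2)\Pi$ w.h.p. Put $Y=P_\Gamma(\Pi P_\Gamma\Pi)^\dagger\xi$, so that $\Pi(\xi-Y)=0$. Each entry of $Y$ is a linear form in $\xi$. Its coefficients have Euclidean norm at most $2\sqrt\alpha/p$ and modulus at most $2\alpha/p$. Lemma 1 gives $\|Y\|_\infty\le C\sqrt{\alpha\ell/\rho}\le1/60$ w.h.p.

*Case 3: $\gamma n\ge1$ and $\rho\ge C_0(\alpha\log(2+\Lambda)+\varphi J\ell^5)$.* Take $Y'$ from Lemma 4, and put $x'=\Pi(x-Y')$ and $W=Px'$. These tensors are independent of $\Gamma$.

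We have $\|W\|\le2\|x'\|$ and $W_k=\Pi_kW_k$. Hence the horizontal and lateral seminorms of $W$ are at most $2\sqrt{\varphi\alpha}\|x'\|$. By (13), its entry seminorms are at most $C\sqrt{\alpha\rho\ell}$, and $\|W\|_\infty\le p$.

Since $p\ge\alpha$, Lemma 3 supplies $Y$ with $PY=W$, $\|Y\|_\infty\le h$, and (10). Thus $\|Y+Y'\|_\infty\le1/60$. By (14),
$$\lambda^2\|x-Y'-Y\|_\perp^2\le C\lambda^2\varphi\big(qne^{-cm}+\rho\ell^5\big)\le CC_1^2\Big(\frac{\Lambda e^{-cm}}m+\frac{\varphi J\ell^5}\rho\Big).$$
For large $C_0$, this is at most $60^{-2}$, because $m\ge C_0\log(2+\Lambda)$.

In each case, (21) proves the claim.

*Step 3 (removing the moduli).* Put
$$\Upsilon=\lambda\sup_{S(\Delta)\le1}\Big|\sum_{\omega\notin\bar\Gamma}\xi_\omega|H_\omega|\Big|,$$
and condition on sets $\Gamma,\Gamma'$ for which (8) holds. By (7), $p\ge1/N$ and $\lambda\le\sqrt N$. The least-squares tensor in (21) then gives $\zeta(X)\le5N\|X\|_F$ for all $X$. In particular, the admissible tensors $H$ form a bounded set.

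This set is invariant under multiplication by a phase, and $|z|=\frac\pi2\mathbb E_\phi|\operatorname{Re}(e^{\mathrm i\phi}z)|$ for a uniform angle $\phi$. We may also couple $x$ and $\xi$ so that $\mathbb E[x\mid\xi]=\xi/\sqrt{2\pi}$. For $F(t)=(t-1/20)_+$, (F6) and Jensen's inequality therefore give
$$\mathbb EF(\Upsilon/\pi)\le\mathbb EF(\zeta(\xi))\le\mathbb EF(3\zeta(x)).$$

Average over the sets satisfying (8). By Step 2, the relevant integrand on the right vanishes outside an event of probability $e^{-40\ell}$. The Cauchy–Schwarz inequality bounds its expectation by $22N^{3/2}e^{-20\ell}$. By Markov's inequality, the events (8), $\zeta(G)\le\lambda/4$, and $\Upsilon\le1/4$ hold together with probability at least $1-(3N)^{-9}$.

*Step 4 (uniqueness).* On these events, (20) is at least $S(\Delta)/2$. If $S(\Delta)=0$, then $H\in T$ and $P_\Gamma H=0$, so $H=0$ by (8).

In that case, the columns of $\Delta_k$ lie in $\ker A_k$ and are orthogonal to those of $Z_k=A_k^\dagger L_k$. Hence
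$$\|Z_k+\Delta_k\|_*=\operatorname{tr}\big(Z_k^HZ_k+\Delta_k^H\Delta_k\big)^{1/2},$$
which exceeds $\|Z_k\|_*$ unless $\Delta_k=0$. This proves that (3) suffices.

*Step 5 (deduction of (4)).* If $\Lambda\le1$, then $\gamma Jn\le\alpha\Lambda\le2\alpha\log(1+\Lambda)$. If $\Lambda\ge N^{\epsilon/2}$, then $\ell\le C_\epsilon\log(1+\Lambda)$. If $1<\Lambda<N^{\epsilon/2}$ and $\gamma n_2\ge N^\epsilon$, then
$$\varphi J\ell^5=\frac{\alpha\Lambda\ell^5}{\gamma n}\le C_\epsilon\alpha.$$
In each case, (4) implies (3). ∎

### F. Proof of Theorem 2

Put $c=10^{-4}$ and $\nu_*=\max\{a,\alpha b\}$. The dictionary acts by multiplying every frontal slice by $A_0$.

*Case 1: $\rho\le\frac14\nu_*\log d$.* Fix $s$ with $y_s\ne0$. The support of $\mathcal L(:,:,s)$ has two partitions into cells:

- $rn_0$ cells of size $1/a$, each a supergroup times one column;
- $d$ cells of size $1/(\alpha b)$, each a group times one column set.

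If $a\ge\alpha b$, then $rn_0\ge d$. So there are always at least $d$ disjoint cells of size $1/\nu_*$. Each is unobserved with probability at least $e^{-2\rho/\nu_*}\ge d^{-1/2}$. Some cell is therefore unobserved with probability at least $1-e^{-\sqrt d}>3/4$.

Let $H$ be the indicator of such a cell, and let $\Delta$ have slices $A_0^TH_k$. Then $A\diamond_\Phi\Delta=H$, $\Delta^\perp=0$, and $\langle G,H\rangle\ne0$. For a scalar $z$, the derivative of the TTNN at $Z_*$ in direction $z\Delta$ is $\operatorname{Re}\langle G,zH\rangle$. This is negative for a suitable $z$. No observed entry changes, so $(Z_*,E_*)$ is not optimal.

*Case 2: $\rho>\frac14\nu_*\log d$.* Put $m=\rho/\alpha$ and $\Lambda_0=\gamma Jn_2/\alpha$. The first term on the right of (5) is at most $\rho/2$, so $m\le2c\log(1+\Lambda_0)$. Since $e^t-1\ge te^{t/2}$ for $t\ge0$,
$$\Lambda_0\ge\frac m{2c}\,e^{2m}.\tag{22}$$

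We first bound $\lambda$ from below. We have $\|Z_*\|_{\rm TTNN}=rn_3$ and $\|L\|_1=rn_3/\sqrt J$. With probability at least $0.9$, Markov's inequality gives $\|P_\Omega L\|_1\le10\rho\|L\|_1$. Comparison with the feasible pair $(0,P_\Omega X)$ then shows that optimality requires
$$\lambda\ge\sqrt J/(10\rho).\tag{23}$$

We next bound $\lambda$ from above. Call $(j,s)$ *exposed* if the fiber $(:,j,s)$ has exactly one observation in the first row group, and that observation is corrupted. The number $B$ of exposed pairs is binomial. By (22), $J\le n_3ab$, and $\nu_*^2\ge\alpha ab$,
$$\mathbb EB\ge n_2n_3\gamma me^{-2m}\ge\frac{n_3\rho^2}{2c\alpha J}\ge\frac{(\log2)^2}{32c}>100.$$
By Chebyshev's inequality, $B\ge\mathbb EB/2$ with probability at least $0.9$.

For each exposed pair, let $\Delta(1,j,s)$ be the phase of its corruption, and set all other entries of $\Delta$ to zero. Every transformed slice of $\Delta$ has rank at most one, so $\|\Delta\|_{\rm TTNN}\le\sqrt{n_3B}$. For small $t>0$, replacing $Z_*$ by $Z_*+t\Delta$ lowers the $\ell_1$ norm of the error by exactly $t\sqrt\alpha B$. Optimality therefore requires $\lambda^2\alpha B\le n_3$.

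With probability at least $0.8$, both events hold. Then (23) gives
$$\lambda^2\alpha B\ge\frac J{100\rho^2}\cdot\alpha\cdot\frac{n_3\rho^2}{4c\alpha J}=25n_3.$$
No $\lambda$ satisfies both requirements. ∎

For the DFT with a real tube and real corruption, all perturbations in this proof are real. Theorem 2 thus also applies to the real program.

## References

[1] J.-H. Yang, C. Chen, H.-N. Dai, M. Ding, Z.-B. Wu, and Z. Zheng, "Robust corrupted data recovery and clustering via generalized transformed tensor low-rank representation," *IEEE Trans. Neural Netw. Learn. Syst.*, doi: 10.1109/TNNLS.2022.3215983.

[2] E. J. Candès, X. Li, Y. Ma, and J. Wright, "Robust principal component analysis?" *J. ACM*, vol. 58, 2011.

[3] G. Liu, Z. Lin, S. Yan, J. Sun, Y. Yu, and Y. Ma, "Robust recovery of subspace structures by low-rank representation," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 35, 2013.

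[4] P. Zhou, C. Lu, J. Feng, Z. Lin, and S. Yan, "Tensor low-rank representation for data recovery and clustering," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 43, 2021.

[5] G. Song, M. K. Ng, and X. Zhang, "Robust tensor completion using transformed tensor singular value decomposition," *Numer. Linear Algebra Appl.*, vol. 27, 2020.

[6] Y. Chen, A. Jalali, S. Sanghavi, and C. Caramanis, "Low-rank matrix recovery from errors and erasures," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[7] X. Li, "Compressed sensing and matrix completion with constant proportion of corruptions," *Constr. Approx.*, vol. 37, 2013.

[8] Y. Chen, "Incoherence-optimal matrix completion," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[9] E. Hariri, "Optimal matrix completion," 2026, *arXiv:2611.40571*.

[10] H. Yan et al., "Achieving order-optimal matrix completion via nuclear norm minimization," 2026, *arXiv:2612.05894*.

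[11] G. Liu and P. Li, "Recovery of coherent data via low-rank dictionary pursuit," 2014, *arXiv:1404.4032*.

[12] G. Liu and P. Li, "Advancing matrix completion by modeling extra structures beyond low-rankness," 2014, *arXiv:1404.4646*.

[13] G.-J. Song, M. K. Ng, and X. Zhang, "Tensor completion by multi-rank via unitary transformation," 2020, *arXiv:2012.08784*.

[14] J. A. Tropp, "Comparison theorems for the extreme eigenvalues of a random symmetric matrix," 2026, *arXiv:2603.04365*.

[15] E. J. Candès and T. Tao, "The power of convex relaxation: Near-optimal matrix completion," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[16] R. H. Keshavan, A. Montanari, and S. Oh, "Matrix completion from a few entries," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[17] H. R. Stahl, "Proof of the BMV conjecture," *Acta Math.*, vol. 211, 2013.

[18] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

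[19] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, "Matrix concentration inequalities and free probability," *Invent. Math.*, vol. 234, 2023.

[20] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math., vol. 1206, 1986.

[21] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, 1994.

[22] R. Y. Chen, A. Gittens, and J. A. Tropp, "The masked sample covariance estimator: An analysis using matrix concentration inequalities," *Inf. Inference*, vol. 1, 2012.

[23] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.
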